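# The sample size needed for likelihood-based sparse covariance estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how many observations the Gaussian likelihood needs to estimate a sparse covariance matrix. Suppose that the $p\times p$ matrix is well conditioned, with at most $d$ nonzero off-diagonal entries per row. If the sample size satisfies $n\gg dp^{1/4}$, the likelihood on the true pattern has a local maximizer that is consistent in operator norm, even when the likelihood is unbounded. If $n\gg d^{4/3}p^{1/3}$, this maximizer is efficient for every linear functional. Both conditions are necessary when $d$ is a power of $p$, and no exponent below $1/4$ works for all bounded $d$. The likelihood thus succeeds far beyond $p=n$, but can break down near $p=n^4$, long before thresholding does. There are also patterns for which imposing the true zeros makes maximum likelihood inconsistent although $n/p\to\infty$. The cause is a bias of order $n^{-2}$, which certain graphs collect from all the variables onto one entry. A scoring step on a split sample avoids it.

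*Some key words*: Asymptotic efficiency; Covariance graph; Higher-order bias; Operator norm; Penalized likelihood; Sparse estimation.

&nbsp;

A sparse covariance matrix can be estimated by thresholding the sample covariance or by maximizing a likelihood. Thresholding is well understood. For bounded row sparsity it is consistent in operator norm once $n\gg\ln p$, and its rate is optimal (Bickel & Levina, 2008; Cai & Zhou, 2012). It is generally inefficient, however, because it ignores what the zeros say about the other entries. Likelihood methods use this information. Chaudhuri et al. (2007) fit a known pattern, Bien & Tibshirani (2011) add a lasso penalty, and Xu & Lange (2022) constrain the number of nonzero entries through a distance penalty. The last authors report good accuracy when $p>n$, and prove that the limit points of their algorithm are stationary when the sample covariance is nonsingular.

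Whether any stationary point is close to the truth in high dimensions is a separate question. The likelihood is unbounded as soon as the pattern has a connected component with more than $n$ vertices (Drton et al., 2019). The region of concavity studied by Zwiernik et al. (2017) is empty when $p>n$. The guarantees of Lam & Fan (2009) localize the estimator in a shrinking Frobenius ball, and need the number of nonzero entries to be of smaller order than $n$; see Das et al. (2026) for a recent use of this technique. These results do not cover even a tridiagonal matrix with $p>n$. Other models point in both directions. Maximum likelihood is nearly optimal under Kronecker structure (Franks et al., 2026), but can be poor in operator norm under sign constraints on partial correlations (Soloff et al., 2020).

We show that for prescribed zeros the answer is governed by $d^2p^{1/2}/n^2$. When this quantity is small, a local maximizer exists and behaves like the best linear estimator, up to an error of that size. We then construct graphs on which the error is attained. As in the examples of Neyman & Scott (1948), many small biases accumulate. Here this happens even though each variable may be correlated with only a bounded number of others.

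## 1. BACKGROUND AND LIKELIHOOD EQUATIONS

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put $S=n^{-1}\sum_iX_iX_i^T$. The problem posed by Xu & Lange (2022) is to minimize

$$f(\Theta)=\ln\det\Theta+\operatorname{tr}(\Theta^{-1}S)\tag{1}$$

over positive definite $\Theta$ with at most $k$ nonzero entries above the diagonal.

Let $G$ be a graph on $p$ vertices with maximum degree at most $d$, where $1\le d<p$. Write $L_G$ for the symmetric matrices supported on its edges and the diagonal, and $P_G$ for the map that sets all other entries to zero. Let $\mathcal M(G,\kappa)$ consist of the matrices in $L_G$ with eigenvalues in $[1/\kappa,\kappa]$. A *root* for $G$ is a positive definite $\Theta\in L_G$ satisfying

$$P_G\{\Theta^{-1}(S-\Theta)\Theta^{-1}\}=0.\tag{2}$$

Every local solution of the constrained problem is a root for its own pattern. So is every positive definite limit of stationary points of the distance-penalized objective as the penalty parameter grows, since at those points $\nabla f$ vanishes on the retained entries.

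We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For positive definite $\Gamma$, define

$$\mathcal I_\Gamma(A)=P_G(\Gamma^{-1}A\Gamma^{-1})\quad(A\in L_G),\qquad \Pi_\Gamma B=\mathcal I_\Gamma^{-1}P_G(\Gamma^{-1}B\Gamma^{-1}).$$

The map $\Pi_\Gamma$ is a projection onto $L_G$, and $\Pi_\Gamma S$ is the scoring step of Anderson (1973). The matrix $\Pi_\Sigma S$ cannot be computed from data, but it is unbiased and attains the Cramér–Rao bound. We call $\hat\Sigma$ *efficient* if $\langle A,\hat\Sigma-\Pi_\Sigma S\rangle=o_P(n^{-1/2})$ for every deterministic sequence $A$ with $\|A\|_F=1$. Consistency always refers to the operator norm.

Limits are taken as $p\to\infty$, with $n,d,G,\Sigma$ depending on $p$ and $\kappa$ fixed. Positive constants $c,C$ may depend on $\kappa$ and change from line to line. We abbreviate

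$$\delta=(d/n)^{1/2},\qquad r=p^{1/2}\delta^4=d^2p^{1/2}/n^2.$$

## 2. BIAS OF THE LIKELIHOOD ROOT

### 2·1. *Expanding the root*

Suppose that the data have covariance $\Gamma\in\mathcal M(G,\kappa)$, and whiten all matrices by $A\mapsto\Gamma^{-1/2}A\Gamma^{-1/2}$. Then $L_G$ becomes a space $L$ containing $I$, with orthogonal projection $P$, and $S$ becomes $I+W$, where $n(I+W)$ is a standard Wishart matrix. At $\Theta=I+F$, equation (2) reads $N(F)-F=0$, where

$$N(F)=\sum_{i,j\ge0}(-1)^{i+j}P(F^iWF^j)+\sum_{i\ge2}(-1)^i\,i\,P(F^i).\tag{3}$$

We solve this equation degree by degree, removing the mean at each stage. Give $W$ degree one and $F_j$ degree $j$. Let $N_j$ be the part of $N(F_1+F_2+\cdots)$ of degree $j$, which involves only $W$ and $F_1,\ldots,F_{j-1}$, and set

$$\mu_j=\mathbb E N_j,\qquad F_j=N_j-\mu_j.\tag{4}$$

With $U=PW$ and $R=W-U$, we have $N_1=U$ and $N_2=-P(UR+RU)$. The covariance of $W$ is $2/n$ times the identity on symmetric matrices, so $U$ and $R$ are uncorrelated and $\mu_1=\mu_2=0$. The absence of a bias of order $1/n$ is familiar from restricted maximum likelihood for variance components (Datta & Lahiri, 2000).

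Let $\beta$ be the coefficient of $n^{-2}$ in $\mu_3+\mu_4$, and let $\beta_G(\Gamma)=\Gamma^{1/2}\beta\Gamma^{1/2}$ be its value in the original coordinates. An explicit formula appears in Lemma A5. The centred terms $F_j$ turn out to be small in operator norm, even though $W$ is large. The bias $\beta/n^2$ has Frobenius norm $O(r)$, and its operator norm can be of the same order.

### 2·2. *Consistency and efficiency*

The following result is proved in Appendix 1.

THEOREM 1. *Let $\Sigma\in\mathcal M(G,\kappa)$ and $n\ge Cdp^{1/4}$, with $C$ sufficiently large. With probability tending to one, exactly one root $\hat\Sigma$ satisfies $\|\hat\Sigma-\Sigma\|\le1/(40\kappa)$, and it is a strict local minimizer of $f$ on $L_G$. Moreover,*

$$\|\hat\Sigma-\Sigma\|=O_P\left\{\left(\frac{d+\ln p}{n}\right)^{1/2}+\frac{d^2p^{1/2}}{n^2}\right\},\tag{5}$$

*and $\langle A,\hat\Sigma-\Pi_\Sigma S\rangle=O_P(r)+o_P(n^{-1/2})$ for deterministic $A$ with $\|A\|_F=1$.*

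No incoherence or diagonal dominance is assumed. The proof also shows that projected gradient descent from $P_GS$ converges to $\hat\Sigma$, with polynomially many steps per digit of accuracy.

### 2·3. *Sharpness*

The second term of (5) cannot be removed. The proof is in Appendix 2.

THEOREM 2. *There are absolute constants $d_0,c,C$ with the following property. For $d_0\le d<p$, there are a graph $G$ of maximum degree at most $d$ and a number $b$ with*

$$d^2p^{1/2-C/\ln d}\le b\le Cd^2p^{1/2}\tag{6}$$

*such that, whenever $b/n^2\le c$ and $p$ is large, some $\Sigma\in\mathcal M(G,2)$ and some unit vector $u$ satisfy:*

*i. $|\Sigma_{ij}|\ge\max(n^{-1/2}\ln p,\ cd^{-1/2}-b/n^2)$ on every edge of $G$;*

*ii. with probability tending to one, exactly one root $\hat\Sigma$ has $\|\hat\Sigma-\Sigma\|\le1/80$, and*

$$|u^T(\hat\Sigma-\Pi_\Sigma S)u|=\{1+o_P(1)\}\,b/n^2+o_P(n^{-1/2}).$$

Since $u^T(\Pi_\Sigma S-\Sigma)u=O_P(n^{-1/2})$, no root is consistent when $b/n^2$ stays bounded away from zero. If $d\ge p^a$ for a fixed $a>0$, the two sides of (6) differ by a constant factor.

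## 3. CONSEQUENCES

### 3·1. *Known patterns*

COROLLARY 1. *Fix $0<a\le1$ and $\kappa\ge2$. Let $d=\lceil p^a\rceil-1$ and $n\to\infty$. A consistent root exists for every sequence of graphs $G$ and matrices $\Sigma\in\mathcal M(G,\kappa)$ if and only if $n/(dp^{1/4})\to\infty$. A consistent and efficient root exists for every such sequence if and only if $n/(d^{4/3}p^{1/3})\to\infty$.*

*Proof.* The two conditions say that $r=o(1)$ and $r=o(n^{-1/2})$, so Theorem 1 gives sufficiency. Suppose that $n=O(dp^{1/4})$ along a subsequence. Apply Theorem 2 in dimension $p'=\lfloor\min(p,c'n^{1/(a+1/4)})\rfloor$ with degree $\lceil p'^a\rceil-1$. For small $c'$, the ratio $b/n^2$ is at most $c$ and is bounded away from zero. Adding $p-p'$ isolated vertices leaves the other likelihood equations unchanged, so no root is consistent. If instead $r\to0$ but $n^{1/2}r\not\to0$, Theorem 2 applies directly and the consistent root is not efficient. □

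Take $a=1$ and $p\ll n\le p^{5/4}$. Then $S$ is nonsingular, so the global maximum likelihood estimator exists and is a root. For suitable patterns it is inconsistent, while $S$, which ignores the known zeros, is consistent.

### 3·2. *Unknown patterns*

Now suppose that only the true number $k$ of edges is known. If the smallest nonzero entry of $\Sigma$ dominates the rate in (5), then with probability tending to one the $k$ off-diagonal entries of $S$ largest in modulus identify $G$, and $\hat\Sigma$ has exactly $k$ edges. All nearby feasible matrices then lie in $L_G$. Hence the root in Theorem 1 is a strict local solution of the problem of Xu & Lange (2022). Beyond $p=n^4$, every local solution can fail.

COROLLARY 2. *For every $\epsilon>0$ there are constants $d$ and $\eta>0$, and a sequence of problems with $p\le n^{4+\epsilon}$, in which $\Sigma\in\mathcal M(G,2)$ has degree at most $d$ and all its nonzero entries have modulus at least $\eta$, such that the following holds. With probability tending to one, every local minimizer of (1) under the correct sparsity constraint is at distance at least $\eta/2$ from $\Sigma$ in operator norm.*

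*Proof.* Take $d$ large, $\eta=c/(2d^{1/2})$ and $n=\lceil(b/\eta)^{1/2}\rceil$ in Theorem 2. Then (6) gives $p\le n^{4+\epsilon}$. A feasible matrix within $\eta/2$ of $\Sigma$ has pattern $G$. If it is a local minimizer, it must equal $\hat\Sigma$, whose error is at least $\eta-o_P(1)$. □

In these examples, hard thresholding recovers the pattern and has error $O_P\{(\ln n/n)^{1/2}\}$.

### 3·3. *Avoiding the bias*

Efficiency itself does not require a power of $p$. The classical device of splitting the sample (Schick, 1986) suffices. Let $n$ be even, let $S_1,S_2$ be the sample covariances of the two halves, and put

$$\check\Sigma=\tfrac12(\Pi_{\Gamma_1}S_2+\Pi_{\Gamma_2}S_1),\qquad\Gamma_i=P_GS_i.$$

PROPOSITION 1. *If $\Sigma\in\mathcal M(G,\kappa)$ and $(d+\ln p)/n\to0$, then $\check\Sigma$ is efficient and $\|\check\Sigma-\Sigma\|^2=O_P\{(d+\ln p)/n\}$.*

*Proof.* Since $P_G=\Pi_I$, Lemma A4 gives $\|\Gamma_1-\Sigma\|=o_P(1)$. Applied again conditionally on $\Gamma_1$, it gives the stated rate for $\Pi_{\Gamma_1}S_2$. Both $\Pi_{\Gamma_1}$ and $\Pi_\Sigma$ fix $\Sigma$. Thus $\langle A,(\Pi_{\Gamma_1}-\Pi_\Sigma)S_2\rangle$ has conditional mean zero and, when $\Gamma_1\in\mathcal M(G,2\kappa)$, conditional variance at most $C\|\Gamma_1-\Sigma\|^2\|A\|_F^2/n$. Average over the two halves. □

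## 4. DISCUSSION

The unboundedness of the likelihood at $p>n$ does not prevent accurate local estimation. The worst-case limit comes much later, and it belongs to the likelihood equations, so a better optimizer cannot remove it. This limit applies to any penalized estimator that selects the true pattern and leaves the selected entries unshrunk. Our results do not cover the lasso, and they do not assert that the proximal distance algorithm finds $\hat\Sigma$ from its default starting point.

For a fixed degree $d$, we have located the critical exponent only between $1/4-C/\ln d$ and $1/4$. The graphs attaining the lower bound are specially built, and particular families may need far fewer observations. It would be useful to know which features of a graph determine its own threshold.

## APPENDIX 1

### *Proof of Theorem 1*

We first bound the terms in (4), and then show that their sum lies close to a unique root. We use the following ordering theorem.

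THEOREM A1. *(Lempel et al., 1967) Given an edge $xx'$ of a 2-connected graph, the vertices can be ordered with $x$ first and $x'$ last so that every other vertex has both an earlier and a later neighbour.*

Let $(A_a)$ be orthonormal real symmetric matrices with $\sum_aA_a^2\preceq vI$. A *network* is a connected multigraph, with loops allowed, in which each edge carries a summation index $a$. Each vertex carries the trace of a product that contains, in some order, one letter $A_a$ for each incident half-edge. Two further matrices $Y,Y'$ are inserted in the products at vertices $x,x'$, which may coincide. The value of the network is the product of its traces, summed over all indices. The network is *admissible* if it has no bridge after an edge $xx'$ is added.

The next lemma adapts an idea of Mingo & Speicher (2012), who bound graph sums of matrices by writing them as compositions of operators.

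LEMMA A1. *An admissible network with $e$ edges and $w$ vertices has value at most $v^{e-w+1}\|Y\|_F\|Y'\|_F$ in modulus. If further real or complex matrices are inserted in the traces, or between the two ends of edges, the bound is multiplied by their operator norms.*

*Proof.* Consider the map $Z\mapsto(A_aZ)_a$, which creates an index, and its adjoint $(Z_a)_a\mapsto\sum_aA_aZ_a$, which removes one. Both have norm at most $v^{1/2}$ for Frobenius norms. The same holds for right multiplication, and when other indices are carried along.

Suppose that the positions at a vertex are divided into inputs and outputs, with at least one of each. Distinguish one input and one output. The trace, viewed as a map from inputs to outputs, can be evaluated as follows. Start with the distinguished input, which is either $Y$ or is converted to a matrix by the isometry $(z_a)\mapsto\sum_az_aA_a$. Multiply by the undistinguished letters one at a time, on the left or right, removing each input index and creating each output index. Finally, pair with $Y'$ or take coordinates along the $A_a$, which is a contraction. Only the undistinguished letters cost a factor $v^{1/2}$.

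This procedure also works if disjoint groups of two or more undistinguished letters are contracted against tensors. On reaching the first letter of a group, create its index and apply the tensor as a map from that index to the others in the group. Remove those indices as their letters are reached. The additional cost is the norm of that map.

Add the edge $xx'$ and decompose the graph into blocks. As there are no bridges, each block is a loop, a bundle of at least two parallel edges, or a larger 2-connected graph. Root the block tree at the block containing the added edge. Every other block hangs from a vertex $y$. Summing out its other vertices, and everything hanging from them, gives a tensor indexed by its half-edges at $y$.

We bound this tensor, as a map from any one index to the rest, by induction from the leaves of the block tree. For a loop it is the identity. Otherwise, let the chosen index belong to an edge $yz$, and order the block from $z$ to $y$ by Theorem A1. Treat the chosen edge as an input to $z$ and direct all other edges forward. Each vertex other than $y$ now has an input and an output within the block. The tensor is the composition of the corresponding vertex maps, with their hanging blocks treated as groups.

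Treat the root block in the same way, starting from $Y$ at $x$ and ending with $Y'$ at $x'$. Of the $2e$ letters, $2w-2$ are distinguished. The rest cost $v^{e-w+1}$ in total. Each inserted matrix is one more map in the composition. □

The standard orthonormal basis $(E_a)$ of $L_G$ satisfies $\sum_aE_a^2\preceq2dI$. The inverse of the whitening map has norm at most $\kappa$. Hence an orthonormal basis $(A_a)$ of $L$ satisfies, for every unit vector $u$,

$$\sum_a\|A_au\|^2\le\kappa^2\sum_a\|\Gamma^{-1/2}E_a\Gamma^{-1/2}u\|^2\le2\kappa^4d.$$

We may therefore take $v=2\kappa^4d$. Write $\xi\prec a$ if $\Pr(|\xi|>p^\epsilon a)\to0$ for every $\epsilon>0$.

LEMMA A2. *Let $n\ge dp^{1/5}$, let $j$ be fixed, and let $A$ be deterministic. Let $M,M'$ be products of boundedly many factors, each an $F_i$ of bounded degree or a deterministic matrix of bounded norm. Then*

*a) $\|F_j\|\prec\delta^j$;*

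*b) $\mathbb E\langle A,F_j\rangle^2\le C\delta^{2j-2}\|A\|_F^2/n$;*

*c) $\|\beta\|_F\le Cd^2p^{1/2}$ and $\|\sum_{j\le20}\mu_j-\beta/n^2\|_F\le C\delta^2r$;*

*d) $\sup\{|\operatorname{tr}(MV^2M'W)|:V\in L,\ \|V\|_F=1\}\prec\delta$;*

*e) $\|P(MAWM')\|_F\prec\delta\|A\|_F$.*

*Proof.* Write $P(B)=\sum_aA_a\operatorname{tr}(A_aB)$ and unfold (4). This expresses $F_j$ as a fixed linear combination of rooted trees, with one node for each application of $P$. A node carries a trace containing at most one $W$; call it marked if it contains one. There are $j$ marked nodes, including all leaves, and the subtree below each edge is centred.

Expand the expectation of a product of such trees in cumulants, as a sum over partitions of the marked nodes into groups. Singletons contribute zero. By Wick's formula, the joint cumulant of $\operatorname{tr}(M_1W),\ldots,\operatorname{tr}(M_s W)$, for $s\ge2$, is $n^{1-s}$ times a sum of $2^{s-1}(s-1)!$ traces, each containing every $M_i$ or its transpose once. Each group is thus merged into one vertex.

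Call a centred subtree closed if its marked nodes form a union of groups. Replacing a subtree by its mean retains exactly the partitions in which it is closed. Expanding all the centrings therefore gives a partition the weight $\sum_{\mathcal T}(-1)^{|\mathcal T|}$, where $\mathcal T$ runs over the sets of its closed subtrees. Only partitions with no closed subtree survive. After merging, no edge above a centred subtree is a bridge.

We apply this expansion to the following quantities, where $s$ is a fixed integer and $H_{aa'}=\operatorname{tr}(MA_aA_{a'}M'W)$. Here $\chi$ is the value of $e-w+1$ before merging.

| Quantity | Graph before merging | $Y,Y'$ | $\chi$ |
|---|---|---|---|
| $\mathbb E\operatorname{tr}F_j^{2s}$ | trees joined to a central vertex | $I,I$ at the centre | $0$ |
| $\mathbb E\langle A,F_j\rangle^2$ | two centred trees | $PA$ at each root | $-1$ |
| $\langle A,\mu_j\rangle$ | one tree with uncentred root | $PA,I$ at the root | $0$ |
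| $\mathbb E\operatorname{tr}(HH^T)^s$ | a cycle of $2s$ marked nodes, with trees attached | $I,I$ at one cycle node | $1$ |
| $\mathbb E\Vert P(MAWM')\Vert_F^2$ | two adjacent marked nodes, with trees attached | $A$ at each of the two | $0$ |

Every surviving network is admissible. In the second row it is connected because neither tree is closed. If $\ell$ marked nodes form $g\le\ell/2$ groups, Lemma A1 bounds the term by

$$Cn^{g-\ell}v^{\chi+\ell-g}\|Y\|_F\|Y'\|_F\le Cd^\chi\delta^{2(\ell-g)}\|Y\|_F\|Y'\|_F,\tag{A1}$$

and $2(\ell-g)\ge\ell$. This proves (b) and (e). The first and fourth rows are at most $C_sp\delta^{2sj}$ and $C_spd\delta^{2s}$, so Markov's inequality with large $s$ gives (a) and (d). In the third row, the terms with $\ell-g=2$ make up $\beta/n^2$. Since $\mu_1=\mu_2=0$, all other contributions have $\ell-g\ge3$. This proves (c). □

The next lemma needs curvature only at one point. It extends that curvature along rays by using $S\succeq0$.

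LEMMA A3. *Let $L$ contain $I$, let $S=ZZ^T$, and suppose that $0.9\|V\|_F^2\le\|VZ\|_F^2\le1.1\|V\|_F^2$ for all $V\in L$. If $\varepsilon=\|P\nabla f(I)\|_F$ is below a small absolute constant, then $f$ has a stationary point $\hat\Theta$ on $L$ with $\|\hat\Theta-I\|_F\le4\varepsilon$, and*

$$\langle\nabla f(\Theta),\Theta-\hat\Theta\rangle\ge c\|\Theta-\hat\Theta\|_F^2\qquad(\Theta\in L,\ \|\Theta-I\|\le1/20).\tag{A2}$$

*In particular, $\hat\Theta$ is the only stationary point in this ball and is a strict local minimizer.*

*Proof.* For $V\in L$ with $\|V\|\le1/10$,

$$\begin{aligned}\langle\nabla f(I+V)-\nabla f(I),V\rangle&=\operatorname{tr}\{SV^2(2I+V)(I+V)^{-2}\}-\operatorname{tr}\{V^2(I+V)^{-1}\}\\&\ge1.73\|VZ\|_F^2-1.12\|V\|_F^2\ge\|V\|_F^2/4.\end{aligned}\tag{A3}$$

The last step needs only the lower constant $0.8$ in place of $0.9$. For small $\varepsilon$, the radial derivative of $f$ is positive on $\|V\|_F=1/10$. A minimizer $\hat\Theta=I+\hat V$ over that Frobenius ball is therefore interior, and (A3) gives $\|\hat V\|_F\le4\varepsilon$.

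For every $V\in L$,

$$\|V\hat\Theta^{-1}Z-VZ\|_F=\|V\hat\Theta^{-1}\hat VZ\|_F\le C\varepsilon\|V\|_F.$$

Thus the lower bound holds with constant $0.8$ after whitening at $\hat\Theta$. Applying (A3) in those coordinates gives (A2). □

The leading term of the expansion requires one more estimate. For $\Gamma=I$ it is a bound on a masked sample covariance, of the kind introduced by Levina & Vershynin (2012).

LEMMA A4. *If $\Gamma,\Sigma\in\mathcal M(G,\kappa)$ and $n\ge d+\ln p$, then $\mathbb E\|\Pi_\Gamma S-\Sigma\|\le C\{(d+\ln p)/n\}^{1/2}$.*

*Proof.* Let $X$ be the $p\times n$ data matrix and $X'$ an independent copy. By Jensen's inequality and rotation of the pair $(X,X')$, the expectation is at most $n^{-1}\mathbb E\|\Xi\|$, where $\Xi=\Pi_\Gamma(XX'^T+X'X^T)$. Let $\sigma$ be the largest norm of a submatrix of $\Gamma^{-1}X$ whose rows are indexed by a vertex and its neighbours. Gaussian concentration gives $\mathbb E\sigma\le Cn^{1/2}$.

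Given $X$, the matrix $\Xi$ is a centred Gaussian element of $L_G$. For $A\in L_G$, working row by row gives

$$\operatorname{var}(\langle A,\Xi\rangle\mid X)\le C\|(\mathcal I_\Gamma^{-1}A)\Gamma^{-1}X\|_F^2\le C\sigma^2\|A\|_F^2.$$

The expected norm of a centred Gaussian vector increases with its covariance. Hence $\mathbb E(\|\Xi\|\mid X)\le C\sigma\,\mathbb E\|\sum_ag_aE_a\|$, with independent standard normal $g_a$. By Theorem 1.1 of Bandeira & van Handel (2016), the last expectation is at most $C(d+\ln p)^{1/2}$. □

For use in Appendix 2, we allow the centre $\Gamma$ of the expansion to differ from the truth.

PROPOSITION A1. *Let $\Gamma\in\mathcal M(G,\kappa)$, $n\ge dp^{1/5}$ and $\Sigma=\Gamma-D$, where $D\in L_G$ and $\|D\|_F=O(r)$. Suppose that $\|D\|$ and*

$$\varepsilon_0=\|\beta_G(\Gamma)/n^2-D\|_F+\delta^{1/2}r$$

*are below a small constant. With probability tending to one, exactly one root $\hat\Sigma$ lies within $1/(40\kappa)$ of $\Sigma$ in operator norm. It is a strict local minimizer on $L_G$, and*

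$$\|\hat\Sigma-\Gamma-\Gamma^{1/2}F\Gamma^{1/2}\|_F\le C\varepsilon_0,\qquad F=F_1+\cdots+F_{20}.$$

*Here the $F_j$ are built from the centred standard Wishart matrix $W$ defined by $\Gamma^{-1/2}S\Gamma^{-1/2}=T(I+W)T$, with $T=(\Gamma^{-1/2}\Sigma\Gamma^{-1/2})^{1/2}$.*

*Proof.* Whiten at $\Gamma$, keeping the same symbols, so that $T=(I-D)^{1/2}$ and $\|T-I\|_F\le\|D\|_F$. Put $\Theta_0=I+F$. We have $\|F\|\prec\delta$, $\|W\|\prec p$ and $p\le\delta^{-10}$.

A term of $N(F)$ of degree above 20 contains at most one explicit $W$, together with factors $F_j$ of total degree at least 20. By Lemma A2(a), these terms form a convergent series with Frobenius norm $\prec p^{3/2}\delta^{20}\le\delta^6r$. By (4) and Lemma A2(c),

$$\|P\{\Theta_0^{-1}(W-F)\Theta_0^{-1}\}-\beta/n^2\|_F\prec\delta^2r.$$

Next, write

$$S-\Theta_0=(W-F)-D+(T-I)WT+W(T-I).$$

In the remaining estimates we may replace $\Theta_0^{-1}$ by $\sum_{i<20}(-F)^i$, since $\delta^{20}\|W\|\prec\delta^{10}$. By Lemma A2(e), the last two terms contribute $\prec\delta\|D\|_F$ to the score. The term $-D$ contributes $-D$, up to an error of the same order. Hence $\|P\nabla f(\Theta_0)\|_F\le C\varepsilon_0$ with probability tending to one.

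By Lemma A2(d), uniformly over $V\in L$ and with $S=ZZ^T$,

$$\|V\Theta_0^{-1}Z\|_F^2=\operatorname{tr}\{T\Theta_0^{-1}V^2\Theta_0^{-1}T(I+W)\}=\{1+O(\|D\|)+o_P(1)\}\|V\|_F^2.$$

Lemma A3 therefore applies after whitening at $\Theta_0$. In the original coordinates, the ball in (A2) contains the ball of radius $1/(40\kappa)$ about $\Sigma$, and the latter contains the root. □

We can now prove Theorem 1.

*Proof.* Take $D=0$. Then $\varepsilon_0\le Cr$, which is small when $n\ge Cdp^{1/4}$. In the original coordinates $F_1$ equals $\Pi_\Sigma S-\Sigma$, which is bounded by Lemma A4. By Lemma A2(a) and (b), $F-F_1$ has operator norm $o_P(\delta)$, and its inner product with a deterministic matrix of unit Frobenius norm is $o_P(n^{-1/2})$. Proposition A1 gives all the assertions. □

To compute $\hat\Sigma$, consider the convex set $\{\Theta\in L_G:\|\Theta-P_GS\|\le1/(80\kappa)\}$. With probability tending to one, it contains $\hat\Sigma$, inequality (A2) holds on it, and $\nabla f$ is Lipschitz there with constant $Cp$. A projected gradient step of size $cp^{-2}$ then multiplies the Frobenius distance to $\hat\Sigma$ by at most $1-c'p^{-2}$.

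## APPENDIX 2

### *Proof of Theorem 2*

We first compute $\beta$. For symmetric matrices, write $A\circ B=(AB+BA)/2$ and $\tau(A,B,B')=\operatorname{tr}(ABB')$; the form $\tau$ is symmetric in its arguments. Let $Q$ be the orthogonal projection onto $L^\perp$ within the symmetric matrices, and fix $A\in L$. For projections $P_i\in\{P,Q\}$, define

$$[P_1P_2\mid P_3P_4]=\sum\tau(A,V_1,V_2)\,\tau(V_1,V_3,V_4)\,\tau(V_2,V_3,V_4),$$

where $V_i$ runs over an orthonormal basis of the range of $P_i$. With $K=\sum_aA_a^2$, put $\omega=\sum_V\langle A\circ V,P(K\circ V)\rangle$, where $V$ runs over an orthonormal basis of $L^\perp$.

LEMMA A5. *We have $\langle A,\beta\rangle=16[PP\mid PQ]+8[PQ\mid PP]-8[QQ\mid PP]-8\omega$.*

*Proof.* Collecting terms in (3) gives $F_2=-2P(U\circ R)$ and

$$\begin{aligned}N_3&=P\{2(U-R)\circ F_2+2U\circ(U\circ R)+R\circ U^2\},\\N_4&=2P\{(U-R)\circ F_3+F_2^2+U\circ(F_2\circ R)+F_2\circ(U\circ R)+R\circ(U\circ F_2)\}+\cdots,\end{aligned}$$

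where the omitted terms are cubic in $U$ and linear in $R$. Abbreviate

$$\alpha_1=[PP\mid PQ],\quad\alpha_2=[PQ\mid PQ],\quad\alpha_3=[PQ\mid PP],\quad\alpha_4=[QQ\mid PP].$$

The third cumulant of $W$ is $8\tau/n^2$, so

$$n^2\langle A,\mu_3\rangle=8\{-4\alpha_1+4\alpha_2+2(\alpha_1+\alpha_2)+\alpha_3+\alpha_4\}.$$

Replacing $F_3$ by $N_3$ does not change the mean of $N_4$. At order $n^{-2}$, this mean comes from pairing $U$ with $U$ and $R$ with $R$, which gives a factor $4/n^2$. Apart from that factor, the contributions are

$$\begin{aligned}2U\circ N_3&:\quad8\alpha_1,\\-2R\circ N_3&:\quad8\alpha_3-4(\alpha_2+\alpha_3)-2\omega,\\2F_2^2&:\quad8\alpha_1,\\\text{the other three terms}&:\quad-8(\alpha_1+\alpha_2)-4(\alpha_3+\alpha_4).\end{aligned}$$

Their sum is $8\alpha_1-12\alpha_2-4\alpha_4-2\omega$. Multiplying by four and adding $n^2\langle A,\mu_3\rangle$ proves the lemma. □

As a check, consider the path $1-2-3$ with $\Sigma=I$. The formula gives $\beta=\operatorname{diag}(0,2,0)$. Here the estimator is available from the regression of the second variable on the other two, and its exact bias is $\operatorname{diag}[0,2/\{n(n-3)\},0]$.

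Our graph consists of a core that amplifies bias and hubs that produce it. The core repeatedly uses the classical fact that masking a Hadamard matrix of order $q$ can increase its norm by a factor of order $q^{1/2}$; see Bennett (1977).

Let $q$ and $m$ be the largest powers of two not exceeding $d/5$ and $p/5$. Write $m=q_1\cdots q_h$, where each $q_j$ is a power of two between 2 and $q$, with $q_1=q$ and $h=\lceil\ln m/\ln q\rceil$. Put $m_j=q_{j+1}\cdots q_h$, so that $m_0=m$ and $m_h=1$. Let $H_j$ be the Sylvester–Hadamard matrix of order $q_j$. Its entries are $\pm1$, they sum to $q_j$, and $H_jH_j^T=q_jI$.

The core has layers numbered from $-2h$ to $2h$. Layer 0 has $m$ vertices, each of the layers $\pm(2j-1)$ has $m_{j-1}$, and each of the layers $\pm2j$ has $m_j$. Let $B$ have the following nonzero blocks, for $j=1,\ldots,h$, where $\mathbf 1$ has length $q_j$:

$$B_{2j-1,2j-2}=I_{m_j}\otimes H_j/q_j^{1/2},\qquad B_{2-2j,1-2j}=I,\qquad B_{2j,2j-1}=B_{1-2j,-2j}^T=I_{m_j}\otimes\mathbf 1^T/q_j^{1/2}.$$

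These blocks all lie just below the diagonal, and $\|B\|=1$. Set $\Gamma_t=I+t(B+B^T)$. The core has three kinds of edge:

i. the nonzero positions of $B$;

ii. between layers $2j-1$ and $1-2j$, the negative positions of $I_{m_j}\otimes H_j$;

iii. the edge $oo'$ joining the single vertices of layers $2h$ and $-2h$.

Each diagonal block of $I_{m_1}\otimes H_1$ determines a set $J$ of $q$ vertices in layer 1 and $q$ vertices in layer $-1$. For each $J$, add $q$ hubs adjacent to all of $J$. In the graph $G_0$ these hubs are mutually nonadjacent, and in $G_1$ they form a clique. For large $d_0$, both graphs have degree at most $4q\le d$ and at most $5m\le p$ vertices. Pad the core with isolated vertices, and extend $\Gamma_t$ by the identity on these and on the hubs.

Let $M$ be the core matrix with diagonal blocks $\{(\Gamma_t^{-1})_{JJ}\}^{-1}$ and zeros elsewhere. Define $g(t)=(\Pi_{\Gamma_t}M)_{oo'}$, using the projection for the core graph.

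LEMMA A6. *For real $|t|\le1/20$, we have $\{\beta_{G_0}(\Gamma_t)-\beta_{G_1}(\Gamma_t)\}_{oo'}=q(q-1)g(t)$.*

*Proof.* Whiten at $\Gamma_t$, and take $A\in L$ supported on the core. Let $O_J$ be the orthogonal projection onto $\Gamma_t^{-1/2}\operatorname{span}(e_i:i\in J)$. Choose bases of $L$ and $L^\perp$ made of core matrices, standard matrices on the hubs, and matrices

$$V_{ux}=(ue_x^T+e_xu^T)/\sqrt2.$$

Here $x$ is a hub of $J$, and $u$ runs over a fixed orthonormal eigenbasis of $O_J$ on the core. Then $V_{ux}\in L$ if $O_Ju=u$, and $V_{ux}\in L^\perp$ otherwise. The graphs differ only in the matrices $V_{xx'}=(e_xe_{x'}^T+e_{x'}e_x^T)/\sqrt2$, for distinct hubs of the same $J$. These lie in $L^\perp$ for $G_0$ and in $L$ for $G_1$.

Since $AV_{xx'}=0$, such a matrix can enter a nonzero term of a bracket only as $V_3$ or $V_4$. Up to interchange of $x$ and $x'$, we must then have $V_1=V_2=V_{ux}$, with the remaining matrix equal to $V_{ux'}$. These three matrices lie together in $L$ or together in $L^\perp$. Among the brackets in Lemma A5, this is possible only in $[PP\mid PQ]$, and only for $G_0$. Each ordered pair $(x,x')$ contributes $\operatorname{tr}(AO_J)/16$, because

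$$\tau(A,V_{ux},V_{ux})=u^TAu/2,\qquad\tau(V_{ux},V_{ux'},V_{xx'})^2=1/8.$$

The term $\omega$ is the same for both graphs. Indeed, $A\circ V$ is orthogonal to every $V_{xx'}$, so the change in $P$ has no effect. The change in $K$ is diagonal on the hubs. Its $\circ$-product with a basis matrix $V\in L^\perp$ is a multiple of $V$, which $P$ annihilates.

The values of $\langle A,\beta\rangle$ therefore differ by $q(q-1)\langle A,\sum_JO_J\rangle$. In the original coordinates, $\sum_JO_J$ becomes $M$, and orthogonal projection onto the core part of $L$ becomes $\Pi_{\Gamma_t}$. □

LEMMA A7. *The function $g$ is holomorphic near $|t|\le1/20$, where $|g(t)|\le Cm^{1/2}$. Its Taylor series begins with a term $a\,t^{4h}$ such that $|a|\ge2^{-h}m^{1/2}$.*

*Proof.* On this disc, $\|\Gamma_t^{-1}-I\|\le1/9$ and $\mathcal I_{\Gamma_t}$ is within $1/4$ of the identity. The first assertion follows from Neumann series.

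Call a matrix of power series graded if its block between layers $i$ and $j$ is $O(t^{|i-j|})$. Sums, products, masks and Neumann series preserve this property. For graded $X$, let $X^\flat$ be the block lower triangular matrix whose $(i,j)$ block, for $i\ge j$, is the coefficient of $t^{i-j}$ in $X_{ij}$. Then $(XX')^\flat=X^\flat X'^\flat$ and $\Gamma_t^\flat=I+B$.

Subtract from $M$ the identity on layers $\pm1$, and call the result $M_0$. This leaves $g$ unchanged, since $\Pi_{\Gamma_t}$ fixes diagonal matrices. The only nonzero block of $M_0^\flat$ is

$$(M_0^\flat)_{1,-1}=-B_{1,0}B_{0,-1}=-I_{m_1}\otimes H_1/q_1^{1/2}.$$

Put $Y=\Pi_{\Gamma_t}M_0$ and $V=\Gamma_t^{-1}(M_0-Y)\Gamma_t^{-1}$. The matrix $Y$ is supported on the edges and the diagonal, where $V$ vanishes, and

$$V^\flat=(I+B)^{-1}(M_0^\flat-Y^\flat)(I+B)^{-1}.$$

If the interval $[j,i]$ does not contain $[-1,1]$, induction on $i-j$ gives $V^\flat_{ij}=-Y^\flat_{ij}$. Their supports are disjoint, so both vanish. The remaining blocks contain edges only when $j=-i$. Hence $M_0^\flat-Y^\flat$ is supported on the blocks $(i,-i)$ with $i\ge1$, and

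$$V^\flat_{i,-i}+Y^\flat_{i,-i}=B_{i,i-1}V^\flat_{i-1,1-i}B_{1-i,-i}+(M_0^\flat)_{i,-i}.\tag{A4}$$

Thus $Y^\flat$ takes the entries of the right side that lie on edges, and $V^\flat$ takes the others.

Suppose that the right side at $i=2j-1$ is $\lambda I\otimes H_j/q_j^{1/2}$. Then $V^\flat$ retains $\lambda I\otimes(H_j+\mathbf 1\mathbf 1^T)/(2q_j^{1/2})$. The right side at $i=2j$ is therefore $\lambda'I$, with $\lambda'=\lambda(q_j+1)/(2q_j^{1/2})$. For $j<h$ this block has no edges, so the step repeats with $\lambda'$ in place of $\lambda$. Starting from $\lambda=-1$ and ending at the edge $oo'$ gives

$$a=-\prod_{j=1}^h\frac{q_j+1}{2q_j^{1/2}}.\qquad\square$$

We pass from this coefficient to a value of $g$ by the two-constants theorem (Ransford, 1995, §4.3), applied to a slit disc. It gives an absolute constant $C$ such that, if $\psi$ is holomorphic near $|z|\le1/20$ and bounded by one on that disc, then

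$$\max_{1/80\le z\le1/40}|\psi(z)|\ge|\psi(0)|^C.\tag{A5}$$

We can now prove Theorem 2.

*Proof.* Apply (A5) to $g(t)/\{Cm^{1/2}(20t)^{4h}\}$, which is bounded by one by Lemma A7 and the maximum principle. This gives $t\in[1/80,1/40]$ with $|g(t)|\ge c^hm^{1/2}$. By Lemma A6, one of $G_0,G_1$, which we call $G$, satisfies

$$|\beta_G(\Gamma_t)_{oo'}|\ge c^hd^2p^{1/2}.$$

We next make every edge nonzero. The edges on which $\Gamma_t$ vanishes form components with at most $3q$ vertices. On each component, independent random signs give a symmetric matrix with expected norm at most $Cq^{1/2}$. Choosing signs separately on each component yields $B'$ with $\|B'\|\le1$, entries $\pm cq^{-1/2}$ on these edges, and zeros elsewhere.

The proof of Lemma A2 expresses $\beta_G(\Gamma)_{oo'}$ as a fixed linear combination of admissible networks. In the original coordinates, their letters are the $E_a$, consecutive letters are separated by $\Gamma^{-1}$, and each edge carries $\mathcal I_\Gamma^{-1}$. The inserted matrices are $Y=\mathcal I_\Gamma^{-1}(e_oe_{o'}^T+e_{o'}e_o^T)/2$ and $Y'=I$. This expression is holomorphic in complex symmetric $\Gamma$ near $\|\Gamma-I\|\le1/10$, and Lemma A1 bounds it by $Cd^2p^{1/2}$. A second application of (A5) gives $z\in[1/80,1/40]$ such that $\Gamma=\Gamma_t+zB'$ satisfies

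$$|\beta_G(\Gamma)_{oo'}|\ge c^hd^2p^{1/2},\qquad\|\Gamma-I\|\le1/10,\qquad|\Gamma_{ij}|\ge cd^{-1/2}\ \text{ on every edge}.$$

Set $b=\|\beta_G(\Gamma)\|$, and let $u$ be a unit eigenvector attaining this norm. Since $h\le C\ln p/\ln d$, we obtain (6). Choose $d_0$ so that $C/\ln d_0\le1/40$ in (6). If $b/n^2\le c$, then

$$n\ge dp^{1/5},\qquad\delta^{1/2}r\le p^{-1/40}b/n^2.$$

We choose the true covariance so that the bias carries the root to $\Gamma$. Start from $\Gamma-\beta_G(\Gamma)/n^2$, and replace each edge entry of modulus below $n^{-1/2}\ln p$ by $n^{-1/2}\ln p$. Call the result $\Sigma=\Gamma-D$. At an altered position, $\beta_G(\Gamma)/n^2$ has modulus at least $cd^{-1/2}/2$, so there are at most $Cdr^2$ such positions. Therefore

$$\|D-\beta_G(\Gamma)/n^2\|_F\le C\delta r\ln p\le\delta^{1/2}r$$

for large $p$. Thus $\Sigma\in\mathcal M(G,2)$, assertion (i) holds, and Proposition A1 applies with $\varepsilon_0=o(b/n^2)$. Together with Lemma A2(b), it gives

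$$u^T(\hat\Sigma-\Sigma)u=\pm\{1+o_P(1)\}b/n^2+u^T\Gamma^{1/2}F_1\Gamma^{1/2}u+o_P(n^{-1/2}).$$

The term in $F_1$ and $u^T(\Pi_\Sigma S-\Sigma)u$ are both linear in $W$. Their coefficient matrices differ by $O(\|D\|)$ in Frobenius norm, so the two terms differ by $O_P(\|D\|n^{-1/2})=o_P(b/n^2)$. This proves (ii). □
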